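\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{\bf The Price of Coordination in Prefix Sharing:\\ Tight Bounds for Log-Concave Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of the retrieved chunks in a prompt decides how much of it a prefix cache can reuse. He recently characterised the best orders when all requests are known in advance, and asked what can be done online with a reorder window $W$. We answer this for chunks of equal length. On arbitrary requests of at most $k$ chunks the competitive ratio is $\Theta(k)$ for every $W$. Retrieval admits an exponentially better ratio. Suppose that $m$ requests are top-$k$ lists over i.i.d.\ log-concave embeddings in any dimension, with arbitrary queries fixed independently of the corpus. We compare the expected cost of rules that see only the retriever's output with the offline optimum plus $\ln(mk)$ chunks per request. Relevance order and the best global order have ratio $\Theta(k/\log k)$. The best stateless rule, which sees one request and a public random seed, has ratio $\Theta(\sqrt k)$; the rule we give takes time exponential in $k$. The best online rule has ratio $\Theta(\log k)$, and $\Theta(\sqrt{\log k})$ for Gaussian embeddings. One deterministic polynomial-time rule attains both online bounds from the relevance ranks alone, with no lookahead, and no window of size up to $\exp(k^{1/3})$ improves their order. With extra capacity, the online guarantee extends to finite caches.
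\end{abstract}

\section{Introduction}

A retrieval-augmented prompt begins with $k$ chunks chosen by a retriever. A prefix cache saves the work on an initial run of these chunks only if an earlier prompt began with the same run. The serving system may choose the order, and so it controls how much work is shared.

He \cite{He26} showed that the best choice of orders is given by a hierarchy on the requests, and that it can beat every global order on the chunks by a factor $\Omega(k/\log k)$. Building the hierarchy requires all the requests. A server must usually commit to a prompt before it sees the next request, and independent clients of a shared cache do not even see the previous ones. The third open problem of \cite{He26} asks how the competitive ratio depends on the reorder window. That paper also reports that online layout gains much more on real retrieval traces than on synthetic pools of interchangeable chunks.

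We determine how much of the offline gain survives at each level of coordination. For arbitrary sets, no window gives more than a constant-factor improvement on the trivial ratio $k$. The server cannot tell which chunk the next request will drop, and one dropped chunk invalidates everything after it.

A retriever, however, returns a ranked list. When the query moves a little, chunks tend to leave from the bottom of the list. We prove a quantitative form of this statement for every log-concave corpus, and we show how to use it optimally, both with and without memory of other requests. Simply listing the chunks by rank does not work.

\subsection{Contributions}

Chunks have unit length throughout. Items 2--6 concern i.i.d.\ log-concave embeddings and queries fixed independently of them. Their ratios allow an additive $\ln(mk)$ per request in the benchmark, as defined in Section 2.

\begin{enumerate}
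\item \textbf{The worst case} (Section 3). On arbitrary sets of size at most $k$, the ratio is $\Theta(k)$ for every window, even with randomisation.
\item \textbf{A stability theorem for ranks} (Section 4). Two requests that nearly agree as sets also nearly agree as rankings. The bounds are independent of the dimension and the corpus size.
\item \textbf{An online rule} (Section 5.1). Without lookahead it has ratio $O(\log k)$, and $O(\sqrt{\log k})$ on Gaussian corpora.
\item \textbf{A stateless rule} (Section 5.2). Clients that share only a random seed achieve ratio $O(\sqrt k)$, in time $2^{O(k)}$ per request.
\item \textbf{Matching lower bounds} (Section 6). These three ratios are optimal among rules that see only retrieval scores. The online ones remain optimal for windows up to $\exp(k^{1/3})$. Relevance order and the best global order have ratio $\Theta(k/\log k)$.
\item \textbf{Finite cache} (Section 7). With a larger cache, the online rule keeps its ratio against an offline policy that chooses orders and evictions and also reorders the stream within a window.
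\end{enumerate}

\section{Problem Formulation}

Requests are sets $R_1,\dots,R_m$ of chunks. A \emph{layout} turns each set into a sequence, its \emph{prompt}. The cost is the number of non-root nodes in the trie of the prompts, and $\OPT$ is the minimum cost. We distinguish three kinds of rule.

\begin{itemize}
\item A \textbf{global order} sorts every request by one order on the chunks. We allow the order to be chosen in hindsight.
\item A \textbf{stateless} rule computes each prompt from that request and a shared random seed. \emph{Relevance order}, which lists the chunks by rank, is an example.
\item An \textbf{online rule with window $W$} sees the requests as they arrive. After each arrival it must fix the prompts of pending requests, chosen as it likes, until at most $W$ remain pending. The case $W=0$ has no lookahead.
\end{itemize}

\textbf{Retrieval instances.} Let $k\ge3$ and $n\ge10k$. Each of $n$ chunks $x$ has an embedding $X_x$, drawn independently from one log-concave distribution in any dimension. Examples are Gaussians with arbitrary mean and covariance, and uniform distributions on convex bodies. The queries $q_1,\dots,q_m$ are arbitrary vectors fixed before the corpus is drawn. The score of $x$ for query $i$ is $s_i(x)=\langle q_i,X_x\rangle$, which we assume is not almost surely constant. Request $R_i$ consists of the $k$ chunks of highest score and arrives as a ranked list.

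Put $L=\ln(mk)$. A rule has \emph{ratio} $\alpha(k)$ on a family of retrieval instances if every instance in the family satisfies
\begin{equation}\label{eq:ratio}
\E\,\cost\;\le\;\alpha(k)\,\big(\E\,\OPT+mL\big).
\end{equation}
The term $mL$ absorbs sampling noise between almost identical requests. It changes the benchmark by at most a factor of two when the optimum pays at least $L$ of the $k$ chunks of an average request. Lower bounds for \eqref{eq:ratio} also hold against $\E\,\OPT$ alone.

\begin{theorem}[the price of coordination]\label{thm:main}
The best ratios in the sense of \eqref{eq:ratio} are as follows, with absolute implied constants.
\begin{center}\upshape
\begin{tabular}{lcc}\toprule
rule & Gaussian corpora & log-concave corpora\\\midrule
relevance order, or best global order & $\Theta(k/\log k)$ & $\Theta(k/\log k)$\\
stateless & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$\\
online, any window $0\le W\le\exp(k^{1/3})$ & $\Theta(\sqrt{\log k})$ & $\Theta(\log k)$\\
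\bottomrule
\end{tabular}
\end{center}
The upper bounds use only the ranked lists. The stateless and online lower bounds hold for randomised rules of unlimited running time, even if each request comes with the scores of all $n$ chunks.
\end{theorem}

The upper bound in the first row holds because every layout costs at most $mk$. The remaining claims are Theorems \ref{thm:online}, \ref{thm:stateless} and \ref{thm:lbonline}--\ref{thm:lbglobal}. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{The Reach of Lookahead on Arbitrary Sets}

\begin{theorem}[the worst case]\label{thm:worst}
For every $W\ge0$, the best competitive ratio against $\OPT$ on arbitrary requests of at most $k$ chunks is $\Theta(k)$, for both deterministic and randomised online rules with window $W$.
\end{theorem}
\begin{proof}
A fixed order pays at most $k$ for each distinct request, and the optimum pays at least one.

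For the lower bound we may assume that $4$ divides $k$. Take $M=2(W+1)$ disjoint sets of $k$ chunks. In each round $t=0,\dots,k/2$, request all $M$ sets and then delete a uniformly random chunk from each. The requests form $M$ nested chains, so $\OPT=Mk$.

At the end of a round $t<k/2$, at least $M/2$ of its requests have been laid out. Call such a prompt \emph{lost} if the next chunk deleted from its set is among its first $k/4$ chunks. This has conditional probability at least $1/4$. The first $k/4$ chunks of a lost prompt cannot begin any prompt of a later round. Lost prompts therefore have distinct prefixes of length $k/4$, and each accounts for at least $k/4$ separate nodes. The expected cost is at least $\frac k2\cdot\frac M2\cdot\frac14\cdot\frac k4=\frac{k}{64}\OPT$. Averaging gives a fixed input with this expected cost.
\end{proof}

\section{A Stability Theorem for Relevance Ranks}

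From now on all requests are ranked lists of length $k$. Put $d(i,j)=|R_i\setminus R_j|=|R_j\setminus R_i|$. For real $y\ge0$, let $P(y)$ be the largest number of requests at pairwise distance $d>y$.

\begin{lemma}\label{lem:opt}
$\displaystyle \OPT\ge\int_0^kP(y)\,dy$ \ and \ $\displaystyle\OPT\ge k+\sum_{i\ge2}\min_{j<i}d(i,j)$.
\end{lemma}
\begin{proof}
Prompts $i$ and $j$ have a common prefix of length at most $k-d(i,j)$. So for each integer $0\le y<k$ there are at least $P(y)$ nodes at depth $k-y$. Likewise, if the prompts are inserted in order, prompt $i$ adds at least $\min_{j<i}d(i,j)$ nodes.
\end{proof}

The \emph{margin} of chunk $x$ in request $i$ is
\[
h_i(x)=\max\{0,\;k+1-\mathrm{rank}_i(x)\}.
\]
It is $k$ for the best chunk, $1$ for the last chunk retrieved, and $0$ outside $R_i$. The cost of our rules will depend on the vectors $h_i-h_j$, while Lemma \ref{lem:opt} depends on $d(i,j)$. The next theorem connects the two. Put $\psi(p)=\sqrt p$ for a Gaussian corpus and $\psi(p)=p$ otherwise.

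\begin{theorem}[rank stability]\label{thm:stab}
For every retrieval instance there are nonrandom numbers $r_{ij}=r_{ji}\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] For an absolute constant $C_0\ge1$, the event $\mathcal G$ that $r_{ij}\le C_0(d(i,j)+L)$ for all $i,j$ has probability at least $1-1/k$.
\item[(b)] For all $i,j$ and all integers $p\ge1$,
\[
\big(\E\|h_i-h_j\|_p^p\big)^{1/p}\le Ck^{1/p}\big(\psi(p)\,r_{ij}+p\big).
\]
\end{enumerate}
\end{theorem}

We use the following standard facts \cite{LV07}. Affine images of log-concave laws are log-concave, as are their restrictions to half-spaces. A non-constant log-concave variable exceeds its mean with probability between $1/e$ and $1-1/e$. If it has mean zero and variance one, its $L_p$ norm is at most $Cp$. An isotropic log-concave density on the plane is at most $C$ everywhere and at least $c$ on the disc of radius $1/9$ about the origin.

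We also use a case of the relative Vapnik--Chervonenkis inequality \cite{BBL05}. Among $N$ independent points with law $\nu$ in the plane, with probability at least $1-\delta$, every symmetric difference $\Delta$ of two half-planes contains at least $N\nu(\Delta)/2-C\ln(2N/\delta)$ points.

\begin{proof}
\textbf{(i) Local coordinates.} We define an angle $\theta_{ij}\in[0,\pi]$ and put $r_{ij}=k\max(\theta_{ij},\theta_{ji})$. If $s_j$ is an increasing affine function of $s_i$, the rankings agree and we take $\theta_{ij}=0$. If it is a decreasing affine function, then $d(i,j)=k$ and we take $\theta_{ij}=\pi$. Both claims are immediate for such pairs. Otherwise the scores $(s_i,s_j)$ of a random chunk have a log-concave density on the plane.

Choose $\tau$ with $\Pr(s_i\ge\tau)=k/n$. Since $k/n<1/e$, we have $\tau>\E s_i$. By continuity there is a half-plane $K=\{s_i\ge\tau'\}$, with $\tau'<\tau$, on which the conditional mean of $s_i$ is $\tau$. Let $\nu$ be the law conditioned on $K$. Then $\nu(s_i\ge\tau)\in[1/e,1-1/e]$, and hence
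\begin{equation}\label{eq:cap}
1.5k\le n\Pr(K)\le ek .
\end{equation}
Choose affine coordinates $(u,v)$ in which $\nu$ is isotropic, $u$ is a positive multiple of $s_i-\tau$, and $s_j$ is an increasing affine function of $u\cos\theta+v\sin\theta$ for some $\theta\in(0,\pi)$. Set $\theta_{ij}=\theta$.

For a Gaussian corpus, $s_j$ is an affine function of $s_i$ plus independent Gaussian noise, so $v$ is standard normal under $\nu$. In both cases, therefore, $\|v\|_{L_p(\nu)}\le C\psi(p)$.

The density of $\nu$ is at least $c$ on the disc of radius $1/9$. Thus $K\supseteq\{u\ge-1/9\}$, and each of the strips $-1/18\le u\le0$ and $0\le u\le1/18$ contains at least $ck$ chunks in expectation. The expected number of chunks with $u\ge0$ is exactly $k$. Let $u_0$ be the $k$th largest value of $u$ in the corpus. By Chernoff bounds, except with probability $Ce^{-ck}$,
\begin{equation}\label{eq:typ}
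|u_0|\le1/18,\qquad\text{and $K$ contains between $k$ and $3k$ chunks.}
\end{equation}

\textbf{(ii) A large angle changes the set.} If $k=O(L)$, claim (a) follows from $r_{ij}\le\pi k$. We may therefore assume that \eqref{eq:typ} fails with probability at most $(mk)^{-3}$. Let $H=\{u\ge u_0\}$ and $H'=\{u\cos\theta+v\sin\theta\ge w\}$ be the half-planes that cut out $R_i$ and $R_j$, and put $o=(u_0,0)$.

Consider vectors $y$ of length at most $1/18$ that have positive first coordinate and negative inner product with $(\cos\theta,\sin\theta)$. They form a sector of angle $\theta$. For each of them, $o+y\in H$ and $o-y\notin H$, whereas $o+y\in H'$ implies $o-y\in H'$. So at least one of $o\pm y$ lies in $H\triangle H'$. Under \eqref{eq:typ} both points lie in the disc of radius $1/9$. It follows that $\nu(H\triangle H')\ge c\theta$.

Given their number, the chunks in $K$ are independent with law $\nu$. The relative Vapnik--Chervonenkis inequality with $\delta=(mk)^{-3}$ gives $2d(i,j)\ge ck\theta-CL$. A union bound over ordered pairs proves (a).

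\textbf{(iii) A small angle preserves the ranks.} Let $f$ be the unconditioned density of $(u,v)$ divided by $\Pr(K)$. It is log-concave and agrees on $K$ with the density of $\nu$. If $y\in K$ and $f(y)\ge f(0)/e$, then $f\ge c/e$ on the convex hull of $y$ and the disc of radius $1/9$. This hull lies in $K$ and has area at least $|y|/9$, so $|y|<\Gamma$ for an absolute constant $\Gamma\ge1$.

Put $\eta=1/(72\Gamma)$ and $G=\{u\ge-1/12-2\eta|v|\}$. The set $G$ is star-shaped about the origin, and its points of norm at most $\Gamma$ lie in $\{u\ge-1/9\}\subseteq K$. Log-concavity along rays now gives
\begin{equation}\label{eq:decay}
f(y)\le Ce^{-|y|/\Gamma}\qquad(y\in G).
\end{equation}

Condition on the position $(u_x,v_x)$ of one chunk $x$, with $u_x\ge-1/18$. Suppose first that $\theta(1+|v_x|)\le\eta$. The two scores can order $x$ and another chunk differently only if that chunk lies in the double wedge
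\[
\Delta_x=\{(u,v):|u-u_x|\le|v-v_x|\tan\theta\}.
\]
Since $\tan\theta\le2\theta$, we have $\Delta_x\subseteq G$. By \eqref{eq:cap} and \eqref{eq:decay}, the number of other chunks in $\Delta_x$ is binomial with mean at most
\[
Ck\theta\int_{\mathbb R}|v-v_x|\,e^{-|v|/\Gamma}\,dv\le Ck\theta(1+|v_x|).
\]
This number bounds $|h_i(x)-h_j(x)|$. A binomial variable of mean $\mu$ has $L_p$ norm at most $C(\mu+p)$, so
\[
\E\big[\,|h_i(x)-h_j(x)|^p\;\big|\;u_x,v_x\big]\le C^p\big(k\theta(1+|v_x|)+p\big)^p .
\]
The same bound holds when $\theta(1+|v_x|)>\eta$, because margins differ by at most $k$.

Integrate over the position of $x$ and sum over the chunks. By \eqref{eq:cap} and the moment bound on $v$, the chunks with $u_x\ge-1/18$ contribute at most $kC^p(k\theta\psi(p)+p)^p$. Under \eqref{eq:typ} they include all of $R_i$. The failure of \eqref{eq:typ} adds at most $Ck^{p+1}e^{-ck}\le k(Cp)^p$ to the expected sum over $R_i$. Exchanging $i$ and $j$ bounds the sum over $R_j$. Since $h_i-h_j$ vanishes elsewhere, (b) follows.
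\end{proof}

\section{Algorithms}

Each rule below has a guarantee in terms of margins that holds for any retriever. The distribution of the corpus enters only through Theorem \ref{thm:stab}.

\subsection{Online Layout by Nets of Rankings}

Use the metric $\rho(i,j)=\|h_i-h_j\|_\infty$ on rankings. The \textbf{net rule} keeps sets of \emph{centres} $N_0,\dots,N_{\ell^*}$, where $\ell^*=\lceil\log_2k\rceil$. It assigns to each request $i$ a centre $z_\ell(i)\in N_\ell$ at every level.

\begin{enumerate}
\item The first request is its own centre at every level.
\item For a later request $i$, find the least $\ell$ such that some $z\in N_\ell$ has $\rho(i,z)\le2^\ell$. There is such a level because $\rho\le k$. At the levels below $\ell$, request $i$ becomes its own centre. At levels $\ell$ and above it takes the centres of $z$.
\item For $\ell=\ell^*,\dots,0$, emit the chunks that have margin at least $2^{\ell+1}$ in $z_\ell(i)$, in that centre's order, skipping those already emitted. Then emit the rest of $R_i$.
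\end{enumerate}

A prompt thus follows the ranking of a distant earlier request for as long as that is safe, then the ranking of a nearer one, and so on. The rule is deterministic, runs in polynomial time and has no parameters.

\begin{proposition}\label{prop:net}
On any sequence of $m$ ranked lists, the net rule outputs a valid layout of cost at most $m+\sum_\ell2^{\ell+2}|N_\ell|$. Distinct centres in $N_\ell$ are at distance $\rho>2^\ell$.
\end{proposition}
\begin{proof}
Separation follows from the choice of the least level. By induction on arrivals, $\rho(i,z_0(i))\le1$, $\rho(z_{\ell-1}(i),z_\ell(i))\le2^\ell$, and $z_\ell(i)$ determines all higher centres of $i$. Hence $\rho(i,z_\ell(i))<2^{\ell+1}$, and every emitted chunk belongs to $R_i$.

After level $\ell$, fewer than $2^{\ell+1}$ chunks of $R_i$ remain. Level $\ell$ therefore emits at most $2^{\ell+2}$ chunks, and at most one chunk remains at the end. The prompt up to the end of level $\ell$ depends only on $z_\ell(i)$, so that level creates at most $2^{\ell+2}|N_\ell|$ nodes in total.
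\end{proof}

Put $\lambda=\psi(\ln k)$. We analyse the rule on intervals of the stream, which Section 7 will need. Write $\OPT(I)$ for the optimum on the requests of $I$.

\begin{lemma}\label{lem:pot}
For every fixed interval $I$ of a retrieval instance there are a nonrandom number $\Phi(I)$ and random variables $Y_i\ge0$, $i\in I$, with $\E Y_i\le C\lambda L$, such that:
\begin{enumerate}
\item[(a)] the net rule, started afresh on any subinterval $J\subseteq I$, costs at most $\Phi(I)+\sum_{i\in J}Y_i$;
\item[(b)] on the event $\mathcal G$, we have $\Phi(I)\le C_2\lambda\,\OPT(I)$ for an absolute constant $C_2$;
\item[(c)] $\Phi(\emptyset)=0$, and appending one request to $I$ increases $\Phi(I)$ by at most $16k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Theorem \ref{thm:stab}(b) with $p=\lceil\ln k\rceil$ and Markov's inequality give a constant $C_1\ge1$ such that
\begin{equation}\label{eq:tail}
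\Pr\big(\rho(i,j)>C_1(\lambda r_{ij}+\ln k)\big)\le k^{-2}
\end{equation}
for each fixed pair. Put $\varepsilon_\ell=2^\ell/(4C_1\lambda)$. Call level $\ell$ \emph{high} if $\varepsilon_\ell\ge2C_0L$, and \emph{low} otherwise.

For each high level, scan $I$ in order and build a set $Q_\ell$. If some $j\in Q_\ell$ has $r_{ij}\le\varepsilon_\ell$, let it represent $i$. Otherwise add $i$ to $Q_\ell$ and let it represent itself. This construction does not depend on the corpus drawn. Call $i$ \emph{exceptional} at level $\ell$ if its $\rho$-distance from its representative exceeds $2^{\ell-1}$. By \eqref{eq:tail} this has probability at most $k^{-2}$. Define
\[
\Phi(I)=\sum_{\ell\text{ high}}2^{\ell+2}|Q_\ell|,\qquad
Y_i=1+\sum_{\substack{\ell\text{ low, or}\\ i\text{ exceptional at }\ell}}2^{\ell+2}.
\]
The weights $2^{\ell+2}$ sum to $O(\lambda L)$ over the low levels and to at most $16k$ over all levels. This gives (c) and the bound on $\E Y_i$.

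Two non-exceptional requests with the same representative are within distance $2^\ell$, so at most one of them belongs to $N_\ell$. Proposition \ref{prop:net} now gives (a).

On $\mathcal G$, distinct members of $Q_\ell$ satisfy $d>y_\ell:=\varepsilon_\ell/(2C_0)$. The intervals $(y_\ell/2,y_\ell]$ are disjoint and lie in $[0,k]$. Lemma \ref{lem:opt} gives $\sum_{\ell\text{ high}}y_\ell|Q_\ell|/2\le\OPT(I)$, which is (b).
\end{proof}

\begin{theorem}\label{thm:online}
The net rule has ratio $O(\log k)$ on log-concave corpora and $O(\sqrt{\log k})$ on Gaussian corpora.
\end{theorem}
\begin{proof}
Take $I=J=[m]$. Since $\Phi(I)$ is nonrandom and $\Pr(\mathcal G)\ge1/2$, Lemma \ref{lem:pot}(b) gives $\Phi(I)\le2C_2\lambda\,\E\,\OPT$. Now take expectations in Lemma \ref{lem:pot}(a).
\end{proof}

\subsection{Stateless Layout by Correlated Sampling}

Without shared state, two similar requests must choose the same large subset on their own. We adapt the sine-squared rounding used for spherical cubes \cite{KORW08}. For each $\ell\ge0$ with $2^\ell<k$, put
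\[
\phi_{i,\ell}(x)=\frac\pi2\min\{1,\;h_i(x)/2^\ell\}.
\]
Let $\mu_{i,\ell}$ be the distribution on subsets of $R_i$ that includes each $x$ independently with probability $\sin^2\phi_{i,\ell}(x)$. The seed supplies an independent standard exponential variable $E_{\ell,Z}$ for each level $\ell$ and each set $Z$ of chunks. Request $i$ selects
\[
Z_{i,\ell}=\operatorname*{arg\,min}_{Z:\,\mu_{i,\ell}(Z)>0}\;E_{\ell,Z}/\mu_{i,\ell}(Z).
\]
The \textbf{sampling rule} emits these sets from the highest level down, each in order of chunk identifier, skipping chunks already emitted. Since $Z_{i,0}=R_i$, the result is a valid prompt. Enumerating the subsets takes time $2^{O(k)}$.

\begin{proposition}\label{prop:samp}
For any two ranked lists, the length $\mathrm{lcp}(i,j)$ of the common prefix of their prompts satisfies
\[
\E_{\mathrm{seed}}\big[k-\mathrm{lcp}(i,j)\big]\le Ck^{1/4}\|h_i-h_j\|_4 .
\]
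\end{proposition}
\begin{proof}
Fix a level. Write $\mu,\mu'$ for the two distributions, $\phi,\phi'$ for their angle vectors, and $\delta$ for their total variation distance. Both requests select a given set $Z$ in their common support with probability
\[
\Big(\sum_{Z'}\max\Big\{\frac{\mu(Z')}{\mu(Z)},\frac{\mu'(Z')}{\mu'(Z)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(Z),\mu'(Z)\}}{1+\delta}.
\]
Summing over $Z$ shows that they disagree with probability at most $2\delta$. Moreover, by Cauchy--Schwarz,
\[
\delta^2\le1-\Big(\sum_Z\sqrt{\mu(Z)\mu'(Z)}\Big)^2=1-\prod_x\cos^2\big(\phi(x)-\phi'(x)\big)\le\|\phi-\phi'\|_2^2 .
\]

The angles differ only on $R_i\triangle R_j$ and on chunks whose margin in one list lies strictly between $0$ and $2^\ell$. If $2^\ell\ge d(i,j)$, there are at most $2^{\ell+2}$ such chunks. H\"older's inequality then gives
\[
\|\phi-\phi'\|_2\le C\,2^{-3\ell/4}\|h_i-h_j\|_4 .
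\]

Each $Z_{i,\ell}$ omits fewer than $2^\ell$ chunks of $R_i$. If $\ell$ is the highest level of disagreement, it follows that $k-\mathrm{lcp}(i,j)\le2^{\ell+1}$. The expected loss is therefore at most
\[
\sum_{2^\ell<d(i,j)}2^{\ell+1}+C\sum_{2^\ell<k}2^{\ell/4}\|h_i-h_j\|_4\le4d(i,j)+Ck^{1/4}\|h_i-h_j\|_4 .
\]
Finally, $d(i,j)\le\|h_i-h_j\|_\infty$, because the chunks of $R_i\setminus R_j$ have distinct positive margins in request $i$ and margin zero in request $j$.
\end{proof}

\begin{theorem}\label{thm:stateless}
The sampling rule has ratio $O(\sqrt k)$ on log-concave corpora.
\end{theorem}
\begin{proof}
For $i\ge2$ let $j(i)<i$ minimise $r_{ij}$. This choice is nonrandom, and prompt $i$ adds at most $k-\mathrm{lcp}(i,j(i))$ nodes. Proposition \ref{prop:samp} and Theorem \ref{thm:stab}(b) with $p=4$ give
\[
\E\,\cost\le k+C\sqrt k\sum_{i\ge2}\big(r_{i,j(i)}+1\big).
\]
On $\mathcal G$, the sum is at most $C(\OPT+mL)$ by Lemma \ref{lem:opt}. It is nonrandom, so it is at most $2C(\E\,\OPT+mL)$.
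\end{proof}

\section{Tight Separations Between the Three Kinds of Rule}

All three lower bounds use queries that drift slowly, at a different speed for each bound. In this section $k$ is sufficiently large and $n=10k$.

Fix a speed $\sigma\le1/2$ and let $T$ be the power of two in $[1/\sigma,2/\sigma)$. Note that $\sigma^2T\le1$. A \emph{topic} consists of $T$ requests with scores
\begin{equation}\label{eq:drift}
s_t(x)=g(x)+\sigma\big(\xi_1(x)+\dots+\xi_t(x)\big),\qquad 0\le t<T.
\end{equation}
All the variables are independent. The $g(x)$ are standard normal, and the $\xi_t(x)$ are either all standard normal or all Laplace with variance one. A \emph{drift instance} has $M$ independent topics on the same chunks, so $m=MT$. Round $t$ presents step $t$ of every topic.

This is a retrieval instance. The embedding of $x$ lists all its variables $g$ and $\xi$, and \eqref{eq:drift} defines fixed query vectors. The corpus is Gaussian in the first case and log-concave in the second.

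Each request is a uniformly random $k$-subset of the corpus. A fixed set of at least $k/2$ chunks therefore lies in it with probability at most $10^{-k/2}$. In particular, requests $R,R'$ of different topics satisfy
\begin{equation}\label{eq:far}
\Pr\big(|R\cap R'|\ge k/2\big)\le2^k10^{-k/2}=e^{-\Omega(k)}.
\end{equation}

\begin{lemma}\label{lem:drift}
Every drift instance has $\E\,\OPT=O(m\sigma k)$.
\end{lemma}
\begin{proof}
Consider $b$ consecutive steps of one topic, starting at $t_0$. Let $D(x)$ be the maximum of $|s_t(x)-s_{t_0}(x)|$ over these steps. Doob's inequality gives $\E D(x)\le2\sigma\sqrt b$. Let $\tau_x$ be the $k$th largest value of $s_{t_0}+D$ among the chunks other than $x$.

Exactly $k$ chunks satisfy $s_{t_0}(x)+D(x)>\tau_x$. A chunk with $s_{t_0}(x)-D(x)>\tau_x$ belongs to all $b$ requests. So the size of their intersection falls short of $k$ by at most the number of chunks with $|s_{t_0}(x)-\tau_x|\le D(x)$. Condition on every variable except $g(x)$. This fixes $D(x)$ and $\tau_x$, and the last event then has probability at most $D(x)$. The expected shortfall is thus at most $20k\sigma\sqrt b$.

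Take the balanced binary hierarchy on the steps of the topic. As in \cite{He26}, descend it and emit at each node the chunks that have just become common to all requests below it. The root emits at most $k$ chunks, and every other node emits at most its parent's shortfall. The expected cost of the topic is at most
\[
k+\sum_{b=2,4,\dots,T}\frac{2T}{b}\cdot20k\sigma\sqrt b=O(T\sigma k).\qedhere
\]
\end{proof}

\subsection{Online Rules}

The offline layout postpones the chunks that actually drop out. An online rule must postpone nearly all chunks that have a noticeable chance of dropping out, and the tail of $\xi$ decides how many those are.

\begin{theorem}\label{thm:lbonline}
For $W\le\exp(k^{1/3})$, every online rule with window $W$ has ratio $\Omega(\sqrt{\log k})$ on Gaussian corpora and $\Omega(\log k)$ on log-concave corpora.
\end{theorem}
\begin{proof}
Take $\sigma=k^{-1/4}$ and $M=4(W+1)$. Then $L=O(k^{1/3})$, so $\E\,\OPT+mL=O(m\sigma k)$. Define $\Lambda$ by $\Pr(\xi\le-\Lambda)=\sigma$. It is $\Theta(\sqrt{\log k})$ in the Gaussian case and $\Theta(\log k)$ in the Laplace case.

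Each $s_t(x)$ is a standard normal variable plus an independent centred variable of variance at most one. Its density is therefore at most $1$ everywhere and at least an absolute constant $c_0>0$ on $[-6,6]$. Put $b=\lfloor c_0\Lambda\sigma k\rfloor$.

Fix a topic and a step $t\ge1$. Choose $\tau$ with $\Pr(s_t>\tau)=1/10$. Chebyshev's inequality gives $|\tau|\le5$. With $z=\tau+(\Lambda-1)\sigma$, the density bounds give
\begin{align*}
n\Pr(s_t>\tau-\sigma)&\ge k+10c_0\sigma k,\\
n\Pr(s_{t-1}>z)&\le n\big(\Pr(s_t>z)+\sigma\big)\le k-10c_0(\Lambda-1)\sigma k+10\sigma k\le k-3b.
\end{align*}
By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt k)}$, at least $k$ chunks have $s_t>\tau-\sigma$ and at most $k-2b$ chunks have $s_{t-1}>z$.

Let $Z$ consist of the first $k-b$ chunks of a prompt fixed before round $t$. The variables $\xi_t(x)$ are independent of $Z$ and $s_{t-1}$. When the second count holds, $Z$ contains at least $b$ chunks with $s_{t-1}\le z$. Except with probability $(1-\sigma)^b=e^{-\Omega(\sqrt k)}$, one of them has $\xi_t\le-\Lambda$, and hence $s_t\le\tau-\sigma$. By the first count it is not retrieved, so $Z\not\subseteq R_t$.

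There are at most $m^2=e^{O(k^{1/3})}$ pairs of requests. With probability $1-o(1)$, the preceding conclusion holds for all of them. By \eqref{eq:far} we may also assume that requests of different topics share fewer than $k/2\le k-b$ chunks.

For each round $t\ge1$, at least $M-2W\ge M/2$ topics have no pending request at the end of round $t-1$ and none at the end of round $t$. When step $t$ of such a topic is laid out, all existing prompts of that topic were fixed before round $t$. The new prompt therefore shares a prefix shorter than $k-b$ with every existing prompt, and adds at least $b$ nodes. The total cost is at least $(T-1)Mb/2=\Omega(\Lambda m\sigma k)$.
\end{proof}

\subsection{Stateless Rules}

Call the first $\lceil k/2\rceil$ chunks of a prompt its \emph{head}. A layout with $N$ distinct heads costs at least $Nk/2$.

\begin{theorem}\label{thm:lbstateless}
Every stateless rule has ratio $\Omega(\sqrt k)$ on Gaussian corpora.
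\end{theorem}
\begin{proof}
Take one Gaussian topic with $\sigma=4/\sqrt k$, so that $\E\,\OPT+mL=O(T\sqrt k)$. Fix the seed. For $t<t'$, the normalised score vectors are standard Gaussian vectors in $\mathbb R^n$ with coordinatewise correlation
\[
\gamma=\sqrt{\frac{1+\sigma^2t}{1+\sigma^2t'}}\le1-\frac{\sigma^2(t'-t)}4 .
\]
Gaussian hypercontractivity \cite[Chapter 11]{OD14} implies that an event of probability $a$ depending on one vector and an event of probability $b$ depending on the other occur together with probability at most $(ab)^{1/(1+\gamma)}$.

Let $a_Z$ and $b_Z$ be the probabilities that the heads at steps $t$ and $t'$ equal $Z$. Both are at most $10^{-k/2}$, and $\sum_Z\sqrt{a_Zb_Z}\le1$. The two heads coincide with probability at most
\[
\sum_Z(a_Zb_Z)^{1/(1+\gamma)}\le\big(10^{-k/2}\big)^{(1-\gamma)/(1+\gamma)}\le10^{-(t'-t)}.
\]
Each head thus differs from all earlier heads with probability at least $8/9$. The expected cost is at least $4Tk/9$.
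\end{proof}

\subsection{Relevance Order and Global Orders}

\begin{theorem}\label{thm:lbglobal}
Relevance order and the best global order in hindsight both have ratio $\Omega(k/\log k)$ on Gaussian corpora.
\end{theorem}
\begin{proof}
Take $M=k^2$ Gaussian topics with $\sigma=A\ln k/k$, for a large constant $A$. Then $T\le k$ and $\E\,\OPT+mL=O(m\log k)$. Call a topic \emph{separated} if its $T$ heads are distinct sequences. We first show that a topic is separated with probability $1-o(1)$.

\textbf{A fixed global order.} Apply Theorem \ref{thm:stab} to one topic alone, so that the value of $L$ is at most $2\ln k$. For steps $t<t'$, use the coordinates from its proof. The variance of $s_t$ under $\nu$ is at most $\E s_t^2/\Pr(K)\le20$, and $s_{t'}-s_t$ is independent noise of variance at least $\sigma^2$. Hence $\tan\theta_{tt'}\ge\sigma/5$ and $r_{tt'}\ge(A/10)\ln k$. For large $A$, with probability at least $1-1/k$, all pairs of steps have $d(t,t')\ge3\log_2k$.

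The chunks are exchangeable. Given $R_t$ and $d(t,t')$, the set $R_t\setminus R_{t'}$ is therefore a uniformly random subset of $R_t$ of that size. The heads can coincide only if this set avoids the head of $R_t$, which has probability at most $2^{-d(t,t')}$. A union bound shows that the topic is separated with probability at least $1-2/k$.

\textbf{Relevance order.} With probability $1-o(1)$, all scores in the topic lie in $[-\ln k,\ln k]$. Condition on a vector $s_t$ with entries in this range. Its head contains $\lfloor k/4\rfloor$ disjoint adjacent pairs, whose score gaps sum to at most $2\ln k$. For large $A$, at least $k/8$ of these gaps are at most $\sigma$. At any fixed later step, each such pair is reversed independently with probability at least $1/5$. The two heads coincide with probability $e^{-\Omega(k)}$, and a union bound applies again.

In either case, the topics are independent, so at least half of them are separated except with probability $e^{-\Omega(k^2)}$. This survives a union bound over all $(10k)!$ global orders. By \eqref{eq:far}, with probability $1-o(1)$ no two topics can share a head. The cost is then at least $mk/4$.
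\end{proof}

Gaussian distributions are log-concave, so this completes the proof of Theorem \ref{thm:main}.

\section{Finite Cache and Scheduling}

A cache of capacity $S$ holds a prefix-closed set of at most $S$ nodes. Serving a request requires its whole prompt to be in the cache, and every insertion costs one. Let $\mathrm{OFF}(S_0,W)$ be the least cost of a policy with capacity $S_0\ge k$ that knows the entire stream, chooses all orders and evictions, and reorders requests with window $W$.

Our policy serves each request on arrival by the net rule. When a prompt does not fit, it empties the cache, forgets the centres, and starts again with that request.

\begin{theorem}[capacity in place of a window]
There is an absolute constant $C$ such that, on every retrieval instance and for every capacity $S\ge C\lambda(S_0+Wk)$, this policy satisfies
\[
\E\,\cost\le C\lambda\big(\E\,\mathrm{OFF}(S_0,W)+mL\big)+S.
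\]
Here $\lambda=\ln k$ in general and $\lambda=\sqrt{\ln k}$ for Gaussian corpora.
\end{theorem}
\begin{proof}
Cut the stream into \emph{epochs}, ending an epoch $I$ as soon as $\Phi(I)\ge S/4$. The last epoch may be incomplete. The epochs are nonrandom, and Lemma \ref{lem:pot}(c) gives $\Phi(I)\le S/2-k$ for each of them. Let $N$ be the number of complete epochs, and define each $Y_i$ within its epoch.

The restarts cut the stream into \emph{phases}. Each phase costs at most $S$, and each but the last costs more than $S-k$. If such a phase $J$ lies inside one epoch, Lemma \ref{lem:pot}(a) gives $\sum_{i\in J}Y_i\ge S/2$. At most $N$ phases cross an epoch boundary. Hence
\[
\E\,\cost\le(N+1)S+2\sum_i\E Y_i\le NS+S+O(\lambda mL).
\]

On $\mathcal G$, every complete epoch has $\OPT(I)\ge S/(4C_2\lambda)\ge2(S_0+Wk)$. During the epoch, the offline policy serves all but at most $W$ of its requests. Every node of their prompts was either cached at the start or inserted during the epoch. The number of insertions is therefore at least $\OPT(I)-S_0-Wk\ge S/(8C_2\lambda)$. Since $\Pr(\mathcal G)\ge1/2$, we obtain $NS\le16C_2\lambda\,\E\,\mathrm{OFF}(S_0,W)$.
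\end{proof}

The experiments of \cite{He26} suggest that cache capacity and reorder window can replace each other. The theorem proves one direction of this in the retrieval model, up to the stated factors, and does so when the layout must also be found online.

\section{Related Work}

\textbf{Chunk order in serving systems.} The problem, the top-down layout used in Lemma \ref{lem:drift}, and the question about windows come from He \cite{He26}. The guarantees there are offline, and online layout is studied by experiment. CacheWeaver \cite{TGL26} orders evidence online by a greedy walk in a prefix tree. Placing stable content first is established practice. ContextPipe \cite{Xu26}, for example, sorts prompt sections by volatility. Our rules read volatility from the ranks and add a way for different requests to agree. We know of no earlier nontrivial competitive ratio for online or stateless chunk ordering.

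\textbf{Steiner trees and nets.} The offline problem with unit weights is the Steiner arborescence problem in the directed hypercube, for which \cite{MNN21} gives parameterised algorithms. The hierarchy of centres in Section 5.1 is the one used in navigating nets and cover trees \cite{KL04,BKL06}. Charging an online tree to packings is familiar from work on the online Steiner problem of Imase and Waxman \cite{IW91}. Section 7 uses flush-when-full \cite{KMRS88} and resource augmentation \cite{ST85}.

\textbf{Half-spaces under log-concave measures.} Balcan and Long \cite{BL13} showed that two homogeneous half-spaces under an isotropic log-concave law disagree on a set of measure at least proportional to their angle, and mostly near the boundary. Theorem \ref{thm:stab} builds on that idea. It treats caps of arbitrarily small measure whose thresholds depend on the sample, and it controls the entire ranking.

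\textbf{Rounding with shared randomness.} Correlated sampling appears in \cite{KT02,Hol07}. Its combination with sine-squared weights and the Hellinger bound is due to Kindler, O'Donnell, Rao and Wigderson \cite{KORW08}. Hopkins et al.\ \cite{HIKLY24} relate such roundings to replicable estimation. The sampling rule applies the technique at every scale of a ranking. The use of Gaussian noise in Theorem \ref{thm:lbstateless} follows the hypercontractive lower bound for locality-sensitive hashing in \cite{MNP07}.

\section{Conclusion}

On arbitrary sets, a reorder window does not change the order of the competitive ratio of prefix layout. On log-concave retrieval instances the ranks carry information about future requests, and Theorem \ref{thm:main} determines its value. Against the benchmark \eqref{eq:ratio}, a shared seed reduces the ratio from $k/\log k$ to $\sqrt k$. Memory of earlier requests reduces it to $\log k$, or to $\sqrt{\log k}$ on Gaussian corpora.

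These results have several limits. They are asymptotic in $k$, we have not optimised the constants, and we report no experiments. The benchmark becomes uninformative when $m$ is exponential in $k$. Real embeddings need not be log-concave, and real queries may depend on the corpus, although Propositions \ref{prop:net} and \ref{prop:samp} hold without either assumption. The lower bounds concern rules that see retrieval scores and cannot inspect the embeddings. We count prefill work and do not model the effect of order on answer quality.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{The additive term.} Is there an online rule with ratio polylogarithmic in $k$ against $\E\,\OPT$ alone, for arbitrarily many queries on a log-concave corpus?
\item \textbf{Lexical retrieval.} Does a natural model of BM25 scores satisfy a form of Theorem \ref{thm:stab}? Both rules would then inherit guarantees with no further change.
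\item \textbf{Little shared state.} How much communication between clients is needed to move from ratio $\sqrt k$ to a polylogarithmic ratio?
\end{enumerate}

\end{document}
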